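\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{Sparse Submodular Minimization with Noisy Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that optimize from noisy function values usually pay either a polynomial in the dimension or a slow rate in the number of queries. We study whether both costs can be avoided for a submodular function on $n$ elements that has a minimizer with only $k$ of them.

The subgradients of such a function have bounded $\ell_1$ norm, so a threshold test on accumulated noisy gradients selects few coordinates. Starting from this observation, we give an algorithm whose error after $T$ queries is $O\big(k(\sqrt{\log n}+\log^6T)/\sqrt T\big)$. It does not need to know $k$. A lower bound of order $k\sqrt{\log(n/k)/T}$ shows that this is optimal up to logarithmic factors, and up to a constant when $n$ is large. Finally, we show that convexity alone does not suffice: with the same bound on the gradients and a $1$-sparse minimizer, convex functions can force error $\Omega(T^{-1/4})$.
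\end{abstract}

\section{Introduction}

Many tasks ask for a small subset of a very large collection, such as a few items from a catalog or a few features from a vocabulary. The cost of a subset often has diminishing marginal values, and it can often be measured only through an experiment with a random outcome. This leads to the following problem.

\paragraph{Sparse noisy minimization:} An unknown function $f\colon 2^V\to[0,1]$ with $|V|=n$ is submodular, that is, $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$. It has a minimizer $A$ with $|A|\le k$, where $k\ge1$. A query $S\subseteq V$ returns a number in $[0,1]$ whose mean, given everything that precedes it, is $f(S)$. After $T$ queries we output a set $\widehat S$, and the goal is to
\[
\text{minimize the error}\quad \E f(\widehat S)-f(A).
\]

Ito~\cite{Ito19} studied the problem without the restriction on $|A|$, and proved that the best error lies between $\Omega(n/\sqrt T)$ and $O(n^{3/2}/\sqrt T)$. Bounds of this type say nothing unless the number of queries far exceeds the number of elements.

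Dimension enters only logarithmically in the work of Wang, Du, Balakrishnan and Singh~\cite{WDBS18} on noisy convex optimization with sparse gradients. Their rates, however, are $T^{-1/4}$ and, with more smoothness, $T^{-1/3}$. They asked whether $T^{-1/2}$ is compatible with a logarithmic dependence on the dimension, and whether an $\ell_1$ bound on the gradients can replace exact sparsity. Submodular minimization is a natural test of both questions, because the convex extension of $f$ satisfies such an $\ell_1$ bound automatically.

Our starting point comes from private learning. Zhang, Mironov and Hejazinia~\cite{ZMH21} train models with sparse gradients by clipping, selecting the coordinates that pass a noisy threshold, and letting noise enter only those coordinates. The dimension then appears only in the threshold, through a logarithm. In our problem the noise comes from the oracle, but it can be confined in the same way.

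We therefore ask: \textbf{can selection give the rate $T^{-1/2}$ for noisy submodular minimization, with the size of the solution in place of the size of the ground set?}

We show that it can. Our results are the following.
\begin{enumerate}
\item We give an algorithm with error $O\big(k(\sqrt{\log n}+\log^6T)/\sqrt T\big)$, simultaneously for all $k$ (Section~\ref{sec:upper}).
\item We prove a lower bound of $\Omega\big(\min\{1,k\sqrt{\log(n/k)/T}\}\big)$. Hence error $\varepsilon$ takes $\widetilde\Theta(k^2/\varepsilon^2)$ queries. The bounds match up to a constant when $k\le\sqrt n$ and $\log n\ge\log^{12}T$ (Section~\ref{sec:lower1}).
\item We prove that convex functions with $\ell_1$-bounded gradients and a $1$-sparse minimizer force error $\Omega(T^{-1/4})$ in high dimension (Section~\ref{sec:lower2}). So the two goals of~\cite{WDBS18} cannot be met together for general convex functions, while they can for submodular ones.
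\end{enumerate}

Our subject is the regime $k\ll n$, which does not follow by running a dense solver after selection. A threshold at the noise level can leave about $\sqrt T$ candidates, and on that many elements even the error $n/\sqrt T$ of Ito's lower bound is a constant. We therefore select repeatedly. Each candidate has a cap on its weight and must pass a new threshold to double it. We arrange that the noise costs an amount proportional to the sum of the caps, and that every doubling outside $A$ pays for itself.

\section{Related work}

\subsection{Noisy submodular minimization}
Hazan and Kale~\cite{HK12} introduced submodular minimization with bandit feedback. Fokkema et al.~\cite{FHLM24} obtain stochastic regret $\widetilde O(n^{3/2}\sqrt T)$ from a general method for convex bandits; see~\cite[Chapter 13]{Lat24} for an overview. Ito~\cite{Ito19} also obtains error $O(n/\sqrt T)$ when one random submodular function can be evaluated at two sets. We observe only one value per query. None of these bounds benefits from a small minimizer.

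\subsection{Sparse optimization}
Submodular functions with small minimizers are studied in~\cite{CLSW17,ALS20,GJS23}, always with exact evaluations. In particular, Axelrod, Liu and Sidford~\cite{ALS20} reach error $\varepsilon$ with $\widetilde O(k/\varepsilon^2)$ exact queries. With noise, the closest results are the convex methods of~\cite{WDBS18} and~\cite{ACPT22}. The second allows nonsmooth functions and has rate $T^{-1/4}$. Theorem~\ref{thm:convex} shows that this exponent cannot be improved for general convex functions.

\subsection{Selection and gradient estimation}
The threshold test of~\cite{ZMH21} is the sparse vector technique~\cite{DNRRV09}. We apply it to gradients accumulated over time. The gradients that we test are Shapley values, which we estimate from Owen's integral formula~\cite{Owen72} using the arcsine sampling of Tardos~\cite{Tar03}. On selected coordinates we estimate the gradient of a smoothed function, as in~\cite{FKM05}, and we use the hyperbolic entropy of~\cite{GHS20}. Paying for growing variance with a negative regret term is an idea familiar from~\cite{ALNS17}. The exchange argument in Lemma~\ref{lem:noise} is adapted from Razborov's bound on submodular complexity measures~\cite{Raz92}.

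\section{Preliminaries}

\subsection{Submodular preliminaries}
Write $h=f-f(A)\ge0$, and $x(S)=\sum_{v\in S}x_v$ for a vector $x$. An ordering of $V$ defines a \emph{greedy vector} $g$ by $g_v=f(S_v\cup\{v\})-f(S_v)$, where $S_v$ is the set of predecessors of $v$. The Lov\'asz extension $F(x)$, for $x\in\mathbb R^V$, is the maximum of $\ip gx$ over greedy vectors.

\begin{lemma}[\cite{Lov83}; for (d), \cite{JB11,HK12}]\label{lem:lovasz}
\leavevmode
\begin{enumerate}
\item[(a)] Every ordering that sorts $x$ decreasingly attains the maximum. Thus $F$ is convex and positively homogeneous, it is additive on vectors sorted by a common ordering, and $F(x+c\one_V)=F(x)+cF(\one_V)$ for real $c$.
\item[(b)] For $x\in[0,1]^V$, $F(x)=\int_0^1f(\{x>\tau\})\,d\tau-f(\emptyset)$. Hence $F(x)-F(\one_A)=\int_0^1h(\{x>\tau\})\,d\tau\in[0,1]$.
\item[(c)] $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$, for the coordinatewise maximum and minimum.
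\item[(d)] Every greedy vector satisfies $\|g\|_1\le2$.
\end{enumerate}
\end{lemma}

Part (d) is our form of gradient sparsity. To check its constant, let $P=\{g>0\}$. Then $\|g\|_1=2g(P)-g(V)\le 2f(P)-f(\emptyset)-f(V)\le2$.

The \emph{atoms} of a list of sets are the classes of elements that belong to the same sets of the list. The next lemma says that if the sets are nearly optimal, then independent noise on their atoms is cheap. We prove it in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
Let $S_1,\dots,S_N\subseteq V$ have $K$ atoms, let $L\ge1$ be an integer with $\binom K2<2^L$, and let $B=\sum_i\one_{S_i}$. Let $\xi$ be constant on each atom, with i.i.d.\ mean-zero values in $[-\frac12,\frac12]$ on some fixed collection of atoms and value zero on the others. Then
\[
\E F(B+\xi)-NF(\one_A)\le L\sum_{i=1}^Nh(S_i).
\]
\end{lemma}

\subsection{Probability preliminaries}
We use Freedman's inequality~\cite{Fre75}. If a martingale starts at $0$, has increments at most $b$ in absolute value, and has total conditional variance at most $s$, then it ever reaches absolute value $y$ with probability at most $2\exp\big(-y^2/(2s+2by/3)\big)$.

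We also use Fano's inequality. If $z$ is uniform on $m$ values and $\mathrm{KL}(\mathbb P_z\|\mathbb Q)\le\kappa$ for some $\mathbb Q$ and all $z$, then a sample from $\mathbb P_z$ identifies $z$ with probability at most $(\kappa+\ln2)/\ln m$. Finally, Bernoulli laws with means $a,b\in[\frac14,\frac34]$ have divergence at most $\frac{16}3(a-b)^2$.

\section{Improving noisy minimization by selection}\label{sec:upper}

Section~\ref{sec:alg} describes the algorithm and states its guarantee. Section~\ref{sec:proof} contains the analysis.

\subsection{Minimization with sparse gradients}\label{sec:alg}

The algorithm runs for $T$ rounds and makes two queries in each. Its parameters are
\[
L=\lceil\log_2T\rceil,\qquad \Gamma=\ln(2nT),\qquad \eta=\frac1{L^2\sqrt T},\qquad \Lambda=2000L^3,\qquad \delta_j=\frac{2^{-j}}{4L^2},\qquad q_j=\frac{2^j}T .
\]
Let $J$ be the largest integer with $\delta_J\ge4/\sqrt T$. Then $\delta_J<8/\sqrt T$, $2^J\le\sqrt T$ and $J\le L$. We assume that $T$ exceeds an absolute constant, so that $J\ge2$ and $L\ge10$. For smaller $T$, any output meets our guarantee.

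In round $t$ there is a set $V_t$ of selected elements and an iterate $x_t$. The iterate vanishes outside $V_t$, and $0\le x_{t,v}\le m_{t,v}\le1$ for $v\in V_t$, where $m_{t,v}$ is the \emph{cap} of $v$. Each round also produces a candidate solution $S_t\subseteq V_t$.

\medskip
\begin{algorithm}[H]
\KwIn{noisy oracle for $f$, number of rounds $T$}
Set $V_1=\emptyset$ and $x_1=0$; all scores are zero and all pools are empty\;
\For{$t=1$ \KwTo $T$}{
If one of (H1)--(H3) fails, set $S_t=\dots=S_T=\emptyset$ and leave the loop\;
Draw the perturbed point $X_t$ by~\eqref{eq:point}\;
Query a level set of $X_t$ and compute $\hat g_t$ by~\eqref{eq:est}\;
Compute $x_{t+1}$ by~\eqref{eq:update} and update the caps\;
Query a random superset of $V_t$, update the scores by~\eqref{eq:score}, and form $V_{t+1}$\;
Let $S_t=\{X_t>\tau'\}$ for a fresh uniform $\tau'\in[0,1]$, and update the pools\;
}
\KwOut{$\widehat S=S_t$ for a uniformly random $t\in\{1,\dots,T\}$}
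\caption{Noisy submodular minimization with selection}\label{alg:main}
\end{algorithm}

\paragraph{Selection:} Draw $p\in(0,1)$ with density $1/\big(\pi\sqrt{p(1-p)}\big)$. Let $Z$ contain each element of $V\setminus V_t$ independently with probability $p$, and let $Y'$ be the answer to the query $V_t\cup Z$. For each $v\notin V_t$ compute
\begin{equation}\label{eq:score}
z_{t,v}=\pi Y'\,\frac{\one_Z(v)-p}{\sqrt{p(1-p)}},
\end{equation}
clip it to $[-\sqrt{T/\Gamma},\sqrt{T/\Gamma}]$, and subtract the result from the score of $v$. When the score reaches $11\sqrt{T\Gamma}$, the element is selected permanently, with initial weight $0$ and cap $\delta_J$.

\paragraph{Pools and cells:} We keep pools of past candidates, numbered $0,\dots,J-1$. Pool $0$ stays empty. After forming $S_t$, draw a fresh uniform $U_t\in[0,1]$ and append $S_t$ to every pool $j\ge1$ with $U_t\le q_j$. The \emph{weight} of $S_t$ is $\omega_t=\sum_{j=1}^{J-1}\delta_j\one[U_t\le q_j]$. It is independent of everything drawn earlier, and
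\begin{equation}\label{eq:omega}
\omega_t\le\frac1{4L^2},\qquad \E\omega_t\le\frac1{4LT}.
\end{equation}

Introduce two \emph{anchors}: $\bot$ belongs to no set and $\top$ belongs to every set. Accordingly, every point $x\in[0,1]^V$ is extended by $x_\bot=0$ and $x_\top=1$. For $j<J$, the \emph{cells} of level $j$ are the atoms of pool $j$ on $V_t\cup\{\bot,\top\}$. The cells of level $J$ are singletons. A cell is \emph{free} if it contains no anchor. The pools are nested, so every free cell is a union of free cells of the next level.

For $u\in V_t$, let $P_{t,j}(u,\cdot)$ be the uniform distribution on the level-$j$ cell of $u$ if that cell is free, and on the anchors in that cell otherwise. Set $P_{t,j}(u,\cdot)=0$ for $u\notin V_t$. Let $\Pi_j$ be the operator on $\mathbb R^{V_t}$ that averages over each free cell of level $j$ and is zero elsewhere. Then $\Pi_0=0$, $\Pi_J=I$ and $\Pi_{j-1}\Pi_j=\Pi_{j-1}$.

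\paragraph{Halting:} Let $W_t=\delta_J+\sum_{i<t}\omega_i$. Round $t$ is executed only if the following hold.
\begin{enumerate}
\item[(H1)] $W_t\le\frac12$.
\item[(H2)] $|V_t|\le\sqrt T$.
\item[(H3)] If $u,v$ share a cell of level $j<J$, then $\sum_{i<t}\omega_i|\one_{S_i}(u)-\one_{S_i}(v)|\le2^{-j}$.
\end{enumerate}

\paragraph{Perturbation:} For each $1\le j\le J$ and each free cell $C$ of level $j$, draw $\xi_{j,C}$ independently from the density $\rho(s)\propto e^{-2L|s|}$ on $[-\frac12,\frac12]$. Let $\xi_j=\sum_C\xi_{j,C}\one_C$, and let $B_j$ be the sum of the indicators of the sets in pool $j$. Put
\begin{equation}\label{eq:point}
X_t=(1-W_t)x_t+\sum_{j=1}^{J-1}\delta_j(B_j+\xi_j)+\delta_J\big(\tfrac12\one_{V_t}+\xi_J\big).
\end{equation}
If pool $j$ has $N_j$ sets, then $1\le B_j\le N_j-1$ on its free cells. Also $W_t=\delta_J+\sum_j\delta_jN_j$. Hence $X_t\in[0,1]^V$, and $X_t$ vanishes outside $V_t$. Its mean is
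\begin{equation}\label{eq:mean}
\bar X_t=(1-W_t)x_t+\sum_{i<t}\omega_i\one_{S_i}+\tfrac12\delta_J\one_{V_t}.
\end{equation}

\paragraph{Gradient estimate:} Let $w(\tau)=(\tau+\delta_J)\ln(1+1/\delta_J)$. Draw $\tau\in[0,1]$ with density $1/w$, and let $Y$ be the answer to the query $\{X_t>\tau\}$. Low thresholds are favored so that elements of small weight have small variance. A free cell $C$ of level $j$ is \emph{active} if $|X_{t,v}-\delta_j\xi_{j,C}-\tau|\le\delta_j/2$ for some $v\in C$. Only active cells can affect the query, and only they contribute to the estimate:
\begin{equation}\label{eq:est}
a_j=\sum_{C\text{ active at level }j}\frac{2L\,Y\,w(\tau)\sgn(\xi_{j,C})}{\delta_j|C|}\,\one_C,
\qquad
\hat g_t=\sum_{j=1}^J(I-\Pi_{j-1})a_j .
\end{equation}
We extend $\hat g_t$ by zero outside $V_t$.

\paragraph{Update and caps:} Let $\psi(y)=\int_0^y\arcsinh(Ts)\,ds$, and note that $|\psi'|\le\ln(3T)\le L$ on $[-1,1]$. Define
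\[
\Psi_t(x)=\sum_{j=0}^{J-1}\sum_{u,v}P_{t,j}(u,v)\,\psi(x_u-x_v),
\]
and let $D_t(x,y)=\Psi_t(x)-\Psi_t(y)-\ip{\nabla\Psi_t(y)}{x-y}$. The next iterate is
\begin{equation}\label{eq:update}
x_{t+1}=\arg\min\big\{\eta\ip{\hat g_t}x+D_t(x,x_t)\ :\ 0\le x_v\le m_{t,v}\text{ on }V_t,\ x=0\text{ elsewhere}\big\}.
\end{equation}
For $v\in V_t$, let $\mu_{t,v}\ge0$ be the negative part of the $v$th partial derivative of this objective at $x_{t+1}$. It measures how hard $v$ presses against its cap. Each selected element adds $\mu_{t,v}$ to a counter that starts at zero. When the counter reaches $\Lambda$, it is reset to zero and the cap becomes $\min\{1,2m_{t,v}\}$.

\begin{theorem}[Utility]\label{thm:upper}
Let $f\colon2^V\to[0,1]$ be submodular with a minimizer $A$ of size at most $k$, where $k\ge1$. Algorithm~\ref{alg:main} makes at most $2T$ queries and satisfies
\[
\E f(\widehat S)-f(A)=O\left(\frac{k\big(\sqrt{\log n}+\log^6T\big)}{\sqrt T}\right).
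\]
\end{theorem}

\subsection{Analysis}\label{sec:proof}

Sums and maxima over $t$ range over the executed rounds. We write $\E_t$ for expectation given everything before round $t$. Whether round $t$ is executed is determined by that history.

Order $V_t$ by decreasing $X_t$, breaking ties by index, and then list $V\setminus V_t$ in uniformly random order. Let $g(X_t)$ be the average of the resulting greedy vectors, and let $g_t=\E_tg(X_t)$. By Lemma~\ref{lem:lovasz}, $g(X_t)$ is a subgradient of $F$ at $X_t$, and $\|g_t\|_1\le2$.

We begin with selection, which is the only place where $n$ enters.

\begin{lemma}\label{lem:select}
With probability at least $1-1/T$, at most $\sqrt T$ elements are ever selected. Moreover,
\[
\E\sum_t\sum_{v\in A\setminus V_t}(-g_{t,v})\le21k\sqrt{T\Gamma}+2 .
\]
\end{lemma}
\begin{proof}
Generate the random order of $V\setminus V_t$ by independent uniform arrival times. For $v\notin V_t$, conditioning on its arrival time $p$ gives
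\[
g_{t,v}=\int_0^1\E_Z\big[f(V_t\cup Z\cup\{v\})-f(V_t\cup(Z\setminus\{v\}))\big]dp
=\int_0^1\frac{\E_Z[f(V_t\cup Z)(\one_Z(v)-p)]}{p(1-p)}\,dp=\E_tz_{t,v}.
\]
Also $\E_tz_{t,v}^2\le\pi^2$. Let $c=\sqrt{T/\Gamma}$. Since $(|z|-c)_+\le z^2/(4c)$, clipping causes a total bias of at most $T\pi^2/(4c)\le3\sqrt{T\Gamma}$.

Apply Freedman's inequality with $b=2c$, $s=\pi^2T$ and $y=6\sqrt{T\Gamma}$, and take a union bound over $v$. Except with probability $2ne^{-\Gamma}=1/T$, every score stays within $9\sqrt{T\Gamma}$ of the corresponding sum of the $-g_{t,v}$.

On this event each selected element has $\sum_t|g_{t,v}|\ge2\sqrt{T\Gamma}$. As $\sum_t\|g_t\|_1\le2T$, at most $\sqrt T$ elements are selected. No score exceeds $11\sqrt{T\Gamma}+c\le12\sqrt{T\Gamma}$, so the double sum is at most $21k\sqrt{T\Gamma}$. Off the event it is at most $2T$.
\end{proof}

\begin{lemma}\label{lem:halt}
The algorithm leaves the loop early with probability at most $3/T$.
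\end{lemma}
\begin{proof}
By~\eqref{eq:omega} and $e^y\le1+2y$ on $[0,1]$, we have $\E\exp(4L^2\sum_t\omega_t)\le e^{2L}$. So (H1) fails with probability at most $e^{2L+1-2L^2}\le1/T$. Lemma~\ref{lem:select} handles (H2).

For $j=0$, (H3) follows from (H1). For $j\ge1$, consider the anchors and the first $\lfloor\sqrt T\rfloor$ selected elements. Name these elements by their order of selection, and regard a name as lying outside $S_i$ until its element is selected. This agrees with true membership because $S_i\subseteq V_i$. Whether $S_i$ separates two names is then known before $U_i$ is drawn.

Fix two names and levels $1\le j<j'<J$. Each separating set that enters pool $j'$ also enters pool $j$ with conditional probability $2^{j-j'}$. So, except with probability $e^{-4L}$, fewer than $4L2^{j'-j}$ separating sets enter pool $j'$ before one enters pool $j$. If this holds for all $j'$, then the sum in (H3) is at most $\sum_{j'>j}4L2^{j'-j}\delta_{j'}\le4L^2\delta_j=2^{-j}$. There are at most $T$ pairs of names and $L^2$ pairs of levels, and $TL^2e^{-4L}\le1/T$.
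\end{proof}

Let $\mathcal E=\E\sum_th(S_t)$. The perturbation is built from earlier candidates, so its cost is a fraction of $\mathcal E$ itself.

\begin{lemma}\label{lem:linear}
$\mathcal E\le2\,\E\sum_t\ip{g_t}{x_t-\one_A}+32\sqrt T$.
\end{lemma}
\begin{proof}
Let $X_t'$ be given by~\eqref{eq:point} with $\one_A$ in place of $x_t$. By convexity,
\[
F(X_t)-F(X'_t)\le(1-W_t)\ip{g(X_t)}{x_t-\one_A}.
\]
Each pool has at most $\sqrt T+1$ atoms on $V$, so Lemma~\ref{lem:noise} applies to it. Using subadditivity of $F$, and Lemma~\ref{lem:lovasz}(b) for the last term of~\eqref{eq:point}, we get
\[
\E_tF(X'_t)-F(\one_A)\le L\sum_{i<t}\omega_ih(S_i)+\delta_J .
\]
Now $\E_th(S_t)=\E_tF(X_t)-F(\one_A)\ge0$. Adding the two bounds and dividing by $1-W_t\in[\frac12,1]$ gives
\[
\E_th(S_t)\le\ip{g_t}{x_t-\one_A}+2L\sum_{i<t}\omega_ih(S_i)+2\delta_J .
\]
Sum over $t$ and take expectations. By~\eqref{eq:omega}, the middle terms contribute at most $2LT\cdot\mathcal E/(4LT)=\mathcal E/2$. Rearranging and using $4T\delta_J\le32\sqrt T$ proves the claim.
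\end{proof}

\begin{lemma}\label{lem:est}
In every executed round, $\eta\|a_j\|_\infty\le1$ and $\sum_{v\in V_t}|\E_t\hat g_{t,v}-g_{t,v}|\le8L^2/\sqrt T$. If $u$ lies in a free cell $C$ of level $j$, then
\[
\E_ta_j(u)^2\le48L^52^j\,\frac{\bar X_t(C)}{|C|^2}.
\]
\end{lemma}
\begin{proof}
We have $w(\tau)\le L(\tau+\delta_J)\le2L$, so $\|a_j\|_\infty\le4L^2/\delta_J\le1/\eta$.

Fix a free cell $C$ of level $j$ and write $\xi=\xi_{j,C}$. Whether $C$ is active does not depend on $\xi$. If it is inactive, the queried set does not depend on $\xi$ either. Since $\E\sgn\xi=0$, dropping the restriction to active cells does not change the mean. By Lemma~\ref{lem:lovasz}(b),
\[
\E_ta_j(C)=\frac{2L}{\delta_j}\,\E_t[\sgn(\xi)F(X_t)].
\]
Condition on the other noise variables and let $\varphi(\xi)=F(X_t)$. This is a convex function with derivative $\delta_j\ip{g(X_t)}{\one_C}$ almost everywhere. Integration by parts gives
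\[
\E\varphi'(\xi)=2L\,\E[\sgn(\xi)\varphi(\xi)]+\rho(\tfrac12)\big(\varphi(\tfrac12)-\varphi(-\tfrac12)\big).
\]
Here $\rho(\frac12)\le2Le^{-L}\le2L/T$ and $|\varphi'|\le2\delta_j$. Hence $|\E_ta_j(C)-g_t(C)|\le4L/T$.

Restrict $g_t$ to $V_t$. There are at most $\sqrt T$ free cells at each level, so $\|\E_ta_j-\Pi_jg_t\|_1\le4L/\sqrt T$. The bias bound follows because $\sum_j(I-\Pi_{j-1})\Pi_j=I$ and $I-\Pi_{j-1}$ has $\ell_1$ operator norm at most $2$.

Finally, $C$ is active when $\tau$ lies in one of $|C|$ subintervals of $[0,1]$ of length $\delta_j$. The center of the interval of $v$ has mean $\bar X_{t,v}\ge\delta_J/2$. Since $w$ is affine and $\tau$ has density $1/w$,
\[
\E_t\big[w(\tau)^2\one[C\text{ active}]\big]\le\delta_jL\sum_{v\in C}(\bar X_{t,v}+\delta_J)\le3L\delta_j\bar X_t(C).
\]
Multiplying by $4L^2/(\delta_j|C|)^2$ gives the last claim.
\end{proof}

The variance at level $j$ grows like $2^j$. We next show that this is offset by the iterate varying by only about $2^{-j}$ within a cell. Define
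\[
d_{t,j}(v;x)=\sum_uP_{t,j}(v,u)\,|x_v-x_u| .
\]
Let $m_v$ be the cap of $v$ in the last executed round, with $m_v=0$ if $v$ was not selected before that round, and let $M=\sum_vm_v$.

\begin{lemma}\label{lem:cells}
For all $0\le j<J$ and $v\in V$, with $P_{0,j}=0$,
\begin{equation}\label{eq:tv}
\sum_t\sum_u\big(P_{t,j}(v,u)-P_{t-1,j}(v,u)\big)_+\le L .
\end{equation}
Furthermore,
\begin{equation}\label{eq:spread}
\E\sum_t\sum_v\bar X_{t,v}\big(2^jd_{t,j}(v;x_t)+1\big)\le6LT\,\E M .
\end{equation}
\end{lemma}
\begin{proof}
The distribution $P_{t,j}(v,\cdot)$ is created once, passes at most once from two anchors to one, and passes at most once to a free cell. These changes contribute at most $3$. A free cell never gains elements, and shrinking from size $r$ to $r'$ contributes $1-r'/r\le\ln(r/r')$. The total is at most $3+\ln\sqrt T\le L$. This proves~\eqref{eq:tv}, and the same count covers the pool update of the last round.

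Suppose that $S_t$ is appended to pool $j$. In each of the cases above, the resulting contribution for $v\in V_t$ equals the mass that $P_{t,j}(v,\cdot)$ gives to points separated from $v$ by $S_t$. This mass is $d_{t,j}(v;\one_{S_t})$. For $j\ge1$, the set is appended with probability $q_j$, independently of everything before. Since $\E_t\one_{S_t}=\bar X_t$, Jensen's inequality and~\eqref{eq:tv} give
\[
2^j\,\E\sum_t\sum_v\bar X_{t,v}\,d_{t,j}(v;\bar X_t)\le TLQ,\qquad\text{where } Q=\E\sum_v\max_t\bar X_{t,v}.
\]
For $j=0$ this is trivial because $d_{t,0}\le1$.

By~\eqref{eq:mean} and (H3), if $u,v$ share a cell of level $j$, then
\[
(1-W_t)|x_{t,v}-x_{t,u}|\le|\bar X_{t,v}-\bar X_{t,u}|+2^{-j}+\delta_J .
\]
This includes the case in which $u$ is an anchor. Hence $d_{t,j}(v;x_t)\le2d_{t,j}(v;\bar X_t)+4\cdot2^{-j}$, and the left side of~\eqref{eq:spread} is at most $(2L+5)TQ\le3LTQ$.

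Caps of selected elements never decrease and are at least $\delta_J$. So $\max_t\bar X_{t,v}\le\frac32m_v+\sum_t\omega_t\one_{S_t}(v)$. By~\eqref{eq:omega}, $Q\le\frac32\E M+Q/4$, and therefore $Q\le2\,\E M$.
\end{proof}

We can now bound the regret on the selected coordinates. All terms proportional to $M$ are absorbed by the caps.

\begin{lemma}\label{lem:descent}
$\E\sum_t\ip{\hat g_t}{x_t-\one_A}=O(kL^6\sqrt T)$.
\end{lemma}
\begin{proof}
A partial derivative of the objective in~\eqref{eq:update} can be negative at $x_{t+1}$ only if $x_{t+1,v}=m_{t,v}$, and positive only if $x_{t+1,v}=0$. Hence
\[
\ip{\eta\hat g_t+\nabla\Psi_t(x_{t+1})-\nabla\Psi_t(x_t)}{x_{t+1}-\one_A}\le\sum_{v\in V_t}\mu_{t,v}\big(\one_A(v)-m_{t,v}\big).
\]
The three-point identity for $D_t$ now gives $\eta\sum_t\ip{\hat g_t}{x_t-\one_A}\le R_1+R_2+R_3$, where
\begin{align*}
R_1&=\sum_t\big[D_t(\one_A,x_t)-D_t(\one_A,x_{t+1})\big],\\
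R_2&=\sum_t\big[\eta\ip{\hat g_t}{x_t-x_{t+1}}-D_t(x_{t+1},x_t)\big],\\
R_3&=\sum_t\sum_{v\in V_t}\mu_{t,v}\big(\one_A(v)-m_{t,v}\big).
\end{align*}

First consider $R_1$. With $D_0=0$, it is at most $\sum_t[D_t(\one_A,x_t)-D_{t-1}(\one_A,x_t)]$. The Bregman divergence of $\psi$ satisfies $0\le D_\psi(y',y)\le2L|y'-y|$ on $[-1,1]$. Let $b_v=\one_A(v)+m_v$ on $V$ and $b=0$ on the anchors. Then
\[
R_1\le2L\sum_{j<J}\sum_t\sum_{u,v}\big(P_{t,j}(u,v)-P_{t-1,j}(u,v)\big)_+(b_u+b_v)\le4L^3(k+M),
\]
by~\eqref{eq:tv} and the symmetry of $P_{t,j}$ on $V\times V$.

Next consider $R_2$. For a pair $(u,v)$ write $y=x_{t,u}-x_{t,v}$ and $y'=x_{t+1,u}-x_{t+1,v}$. The vector $x_t-x_{t+1}$ vanishes on the anchors and $\Pi_{j-1}$ is symmetric. So the $t$th term of $R_2$ equals
\[
\sum_{j=1}^J\sum_{u,v}P_{t,j-1}(u,v)\big[\eta a_j(u)(y-y')-D_\psi(y',y)\big].
\]
The conjugate of $\psi$ is $\psi^*(\theta)=(\cosh\theta-1)/T$. With $\theta=\psi'(y)$, the supremum of the bracket over $y'$ is $D_{\psi^*}(\theta-\eta a_j(u),\theta)$. Since $\eta|a_j(u)|\le1$, this is at most
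\[
\frac e2\,\eta^2a_j(u)^2\,\frac{\cosh\theta}T\le2\eta^2a_j(u)^2\Big(|y|+\frac1T\Big).
\]
Abbreviate $d_j(v)=d_{t,j}(v;x_t)$, so that $d_J=0$. All elements of a free cell $C$ of level $j$ have the same distribution $P_{t,j-1}(u,\cdot)$. By the triangle inequality, the average of $d_{j-1}$ over $C$ is at most $d_{j-1}(v)+d_j(v)$ for every $v\in C$. By Lemma~\ref{lem:est}, the conditional mean of the $t$th term is therefore at most
\[
96\eta^2L^5\sum_{j=1}^J2^j\sum_v\bar X_{t,v}\Big(d_{j-1}(v)+d_j(v)+\frac1T\Big)
\le288\eta^2L^5\sum_{j=0}^{J-1}\sum_v\bar X_{t,v}\big(2^jd_j(v)+1\big).
\]
By~\eqref{eq:spread}, $\E R_2\le1728\eta^2L^7T\,\E M=1728L^3\,\E M$.

Finally consider $R_3$. We have $\eta\|\hat g_t\|_\infty\le2L$, and $\|\nabla\Psi_t\|_\infty\le2L^2$ on the cube. Hence $\mu_{t,v}\le2L+4L^2\le\Lambda$.

Let $v\notin A$ have $m_v>0$. Before its cap rises from a value $m$, it contributes at most $-\Lambda m$ while at that value, and the rise is at most $m$. Its total contribution is thus at most $-\Lambda(m_v-\delta_J)$.

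Let $v\in A$ have $m_v>0$. It contributes at most $2\Lambda$ at each of at most $L$ cap values below $1$, and nothing at cap $1$. Its total is at most $2\Lambda L\le3\Lambda L-\Lambda(m_v-\delta_J)$.

At most $\sqrt T$ elements have $m_v>0$, and $\delta_J\sqrt T\le8$. So $R_3\le3\Lambda Lk+8\Lambda-\Lambda M$.

In the sum of the three bounds, the coefficient of $\E M$ is $1732L^3-\Lambda<0$. The remaining terms are $O(kL^4)$, and dividing by $\eta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Split $\ip{g_t}{x_t-\one_A}$ into the coordinates inside and outside $V_t$. Lemmas~\ref{lem:est} and~\ref{lem:descent} bound the first part, and Lemma~\ref{lem:select} bounds the second:
\[
\E\sum_t\ip{g_t}{x_t-\one_A}\le O(kL^6\sqrt T)+8L^2\sqrt T+21k\sqrt{T\Gamma}+2 .
\]
By Lemma~\ref{lem:linear}, $\mathcal E=O\big(k\sqrt T(\sqrt{\log n}+L^6)\big)$. By Lemma~\ref{lem:halt}, the error of $\widehat S$ is at most $(\mathcal E+3)/T$.
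\end{proof}

\paragraph{Remark I:} The theorem also gives a locally private protocol. Suppose that independent users hold $[0,1]$-valued set functions with mean $f$. Each user answers one query, rounds the answer to a bit without bias, and flips the bit with probability $1/(1+e^{\epsilon_0})$. This is $\epsilon_0$-differentially private. The mean answer is $\frac12+(f-\frac12)\tanh(\epsilon_0/2)$, which is submodular and has the same minimizers. So the error bound grows only by the factor $\coth(\epsilon_0/2)$.

\paragraph{Remark II:} Our guarantee concerns the number of queries, and the analysis takes~\eqref{eq:update} to be solved exactly. That step is a smooth convex program in at most $\sqrt T$ variables. The constants are far from practical, and we do not know whether the term $\log^6T$ can be removed.

\section{Lower bounds}

In both constructions the oracle returns a Bernoulli variable with the required mean.

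\subsection{The rate is optimal}\label{sec:lower1}

\begin{theorem}\label{thm:lower}
Let $m=\lfloor n/k\rfloor\ge16$. For every algorithm making $T$ queries, there is a submodular $f\colon2^V\to[0,1]$ with a minimizer of size $k$ on which the error is at least $\frac1{20}\min\big\{1,k\sqrt{(\ln m)/T}\big\}$.
\end{theorem}
\begin{proof}
Take disjoint blocks $G_1,\dots,G_k$ of size $m$, and choose $z_i\in G_i$ uniformly and independently. Let $\Delta=\min\big\{\frac1{8k},\frac1{10}\sqrt{(\ln m)/T}\big\}$ and
\[
f_z(S)=\frac12+\Delta\sum_{i=1}^k\Big(\min\{|S\cap G_i|,2\}-2\cdot\one[z_i\in S]\Big).
\]
This function is submodular and takes values in $[\frac14,\frac34]$. The $i$th summand equals $-1$ if $S\cap G_i=\{z_i\}$ and is nonnegative otherwise.

Fix $i$ and the other coordinates of $z$, and compare $f_z$ with the function obtained by deleting the $i$th indicator. They differ by at most $2\Delta$ everywhere. By the chain rule, the two transcripts have divergence at most $\frac{64}3T\Delta^2\le\frac14\ln m$. By Fano's inequality, $\widehat S\cap G_i=\{z_i\}$ with probability at most $\frac12$. Summing over the blocks, the average error is at least $k\Delta/2$.
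\end{proof}

For $k>n/16\ge1$, applying the theorem with $\lfloor n/16\rfloor$ in place of $k$ gives $\Omega(\min\{1,n/\sqrt T\})$, as in~\cite{Ito19}.

\subsection{Convexity is not enough}\label{sec:lower2}

The Lov\'asz extension is convex, has $\ell_1$-bounded subgradients, and in our setting has a sparse minimizer. These three properties alone do not allow the rate of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:convex}
Let $n\ge16\sqrt T$. For every algorithm that queries $T$ points of $[0,1]^n$ and outputs a point of $[0,1]^n$, there is a convex $\phi\colon[0,1]^n\to[0,1]$ that is $1$-Lipschitz in $\ell_\infty$, is minimized at a standard basis vector, and forces expected error at least $T^{-1/4}/32$.
\end{theorem}
\begin{proof}
Let $a=T^{-1/4}/2$, and let $r(x)$ be the $\ell_\infty$ distance from $x$ to the unit $\ell_1$ ball. For $z\in\{1,\dots,n\}$ define
\[
\phi_z(x)=\tfrac12+\tfrac14\max\{-ax_z,\ r(x)-a\},\qquad
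\phi_0(x)=\tfrac12+\tfrac14\max\{0,\ r(x)-a\}.
\]
These functions are convex and $1$-Lipschitz in $\ell_\infty$, and their values lie in $[\frac14,\frac34]$. The minimum of $\phi_z$ is $\frac12-\frac a4$, attained at $e_z$.

If $r(x)\ge a$, then $\phi_z(x)=\phi_0(x)$. Otherwise $x=y+y'$ with $\|y\|_1\le1$ and $\|y'\|_\infty\le a$, so the average of $x_z^2$ over $z$ is at most $2/n+2a^2\le4a^2$. Since $|\phi_z(x)-\phi_0(x)|\le ax_z/4$, the transcripts satisfy
\[
\frac1n\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le T\cdot\frac{16}3\cdot\frac{a^2}{16}\cdot4a^2=\frac1{12}.
\]
By Pinsker's inequality, their average total variation distance is less than $\frac14$.

If $x$ has error less than $a/8$ for $\phi_z$, then $x_z>\frac12$ and $r(x)<\frac14$. A given $x$ satisfies this for at most three values of $z$. For uniform $z$, the probability of such an output is therefore at most $3/n+\frac14<\frac12$. The average error is at least $a/16$.
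\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

By Jensen's inequality, we may assume that every atom receives noise. Write
\[
\Phi(z)=F(B+z),\qquad \gamma=\sum_iF(\one_{S_i})-F(B).
\]
For $I\subseteq\{1,\dots,N\}$, let $y=\sum_{i\in I}\one_{S_i}$, and call $P=\{v:y_v\text{ is odd}\}$ a \emph{parity set}. Let $(a\,|\,b)$ denote the vector equal to $a$ on $P$ and to $b$ outside $P$. We use $+$ and $-$ for the constants $\frac12$ and $-\frac12$.

We first bound the cost of moving $P$ against its complement. Both $y+(+\,|\,-)$ and $y+(-\,|\,+)$ are nondecreasing functions of the integer vector $y$, and their sum is $2y$. By Lemma~\ref{lem:lovasz}(a), their values under $F$ add up to $2F(y)$. By subadditivity,
\[
\Phi(+\,|\,-)+\Phi(-\,|\,+)\le2F(y)+2F(B-y)\le2\sum_iF(\one_{S_i}).
\]
Also $\Phi(+\,|\,+)+\Phi(-\,|\,-)=2F(B)$.

Next take two vectors $(a\,|\,b)$ and $(a'\,|\,b')$ in $[-\frac12,\frac12]^V$. Lemma~\ref{lem:lovasz}(c) gives
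\begin{align*}
\Phi(a\,|\,-)+\Phi(+\,|\,b)&\le\Phi(a\,|\,b)+\Phi(+\,|\,-),\\
\Phi(-\,|\,b')+\Phi(a'\,|\,+)&\le\Phi(a'\,|\,b')+\Phi(-\,|\,+),\\
\Phi(a\,|\,b')+\Phi(-\,|\,-)&\le\Phi(a\,|\,-)+\Phi(-\,|\,b'),\\
\Phi(a'\,|\,b)+\Phi(+\,|\,+)&\le\Phi(+\,|\,b)+\Phi(a'\,|\,+).
\end{align*}
Adding them and using the previous paragraph, we obtain
\begin{equation}\label{eq:swap}
\Phi(a\,|\,b')+\Phi(a'\,|\,b)\le\Phi(a\,|\,b)+\Phi(a'\,|\,b')+2\gamma .
\end{equation}

Every parity set is a union of atoms, and for uniformly random $I$ it separates two given atoms with probability $\frac12$. Since $\binom K2<2^L$, there are parity sets $P_1,\dots,P_L$ that together separate all pairs of atoms.

Let $\xi^{(r)}$ take i.i.d.\ values, with the given law, on the atoms of $P_1,\dots,P_r$. Then $\xi^{(0)}$ is a mean-zero multiple of $\one_V$, so $\E\Phi(\xi^{(0)})=F(B)$. The vector $\xi^{(L)}$ has the law of $\xi$.

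Apply~\eqref{eq:swap} with $P=P_{r+1}$ to two independent copies of $\xi^{(r)}$. Each vector on the left has the law of $\xi^{(r+1)}$, so $\E\Phi(\xi^{(r+1)})\le\E\Phi(\xi^{(r)})+\gamma$. Therefore $\E F(B+\xi)\le F(B)+L\gamma$.

Finally, let $\beta=F(B)-NF(\one_A)$. It is nonnegative by homogeneity and Lemma~\ref{lem:lovasz}(b). Since $\gamma=\sum_ih(S_i)-\beta$,
\[
\E F(B+\xi)-NF(\one_A)\le\beta+L\Big(\sum_ih(S_i)-\beta\Big)\le L\sum_ih(S_i).
\]

\end{document}
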